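# The gain from averaging over TAN structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an average over Tree Augmented Naive Bayes (TAN) structures can improve on the best single TAN. A model is measured by its gain in expected log likelihood over naive Bayes. For the best TAN, this gain is the weight of a maximum spanning tree for mutual information. First we show that Rényi information of order 2 gives the corresponding bound for averages under decomposable distributions, that order ∞ gives it for unrestricted averages, and that both bounds are asymptotically attained. For balanced binary attributes it follows that decomposable averaging can double the gain, and no more. Then we prove that, for attributes with at most $r$ values, each of probability at least $\mu$ in each of a fixed number of classes, the largest factor has exact order $\sqrt{r/\mu}\,/\log(r/\mu)$. Finally, we give a problem on which the structure stubborn classifier SSTBMATAN has area under the ROC curve tending to 1, while that of the exact Bayesian average tends to 1/2.

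**Keywords:** tree augmented naive Bayes, decomposable distributions, Bayesian model averaging, ensembles of trees, Rényi divergence, misspecification.

## 1. Introduction

The best tree approximation to a distribution is a maximum spanning tree for mutual information (Chow and Liu, 1968), and the same is true of TANs (Friedman et al., 1997). Meila and Jaakkola (2000) showed that a determinant computes the average over all trees when the weight of a tree is a product over its edges. Cerquides and López de Màntaras (2005) corrected and extended that work to obtain TBMATAN, the exact Bayesian average of TAN classifiers.

Their experiments contain a surprise. To avoid ill-conditioned determinants they compressed the posterior edge weights into a fixed interval. The resulting classifier, SSTBMATAN, often beat the exact one, and its advantage grew with the amount of data. They attributed this to the data not coming from a TAN. In that situation an average that keeps many structures can be better than all of them, even with unlimited data. This paper asks how much better.

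Averages of this kind are also used as density estimators (Meila and Jaakkola, 2000; Kirshner, 2007; Selvam et al., 2023), where the evidence for their advantage is empirical. The guarantees in (Bhattacharyya et al., 2024) go in the other direction, showing that a learned average is nearly as good as the best tree. It is known in general that Bayesian averaging tends to select a model instead of combining models (Minka, 2000), and that flattening a posterior can help under misspecification (Grünwald, 2012). We know of no earlier bound on the size of the advantage for trees.

Section 2 fixes the notation. In section 3 we show that selecting a structure, averaging decomposably and averaging freely correspond to Rényi information of orders 1, 2 and ∞. We also bound the gain when the probability tables are trained freely.

The bound of order 2 can be far too generous when some values are rare. In section 4 we use a finer determinant inequality to find the largest ratio between the gain of an average and that of a single TAN, up to an absolute constant. The bound does not grow with the number of attributes.

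In section 5 we prove that SSTBMATAN itself attains the factor two, and that it can rank almost perfectly where TBMATAN ranks almost at random. Section 6 lists what remains open. All proofs are in the appendices.

## 2. TANs and their averages

### 2.1. Formalization and notation

Let $P$ be the distribution of $n\ge2$ discrete attributes $X_1,\dots,X_n$ and a class $C$ with $\#C$ values. Each attribute has between 2 and $r$ values. We assume $P(c)>0$ and $P_u(a|c)>0$ for all $u,a,c$, and make no independence assumption. Taking $\#C=1$ gives the case of tree belief networks. Logarithms are natural and $\mathbb E$ is expectation under $P$.

The naive Bayes model and the factor of an edge $e=uv$ are

$$P_{NB}(x,c)=P(c)\prod_u P_u(x_u|c),\qquad h_e(x,c)=\frac{P_{uv}(x_u,x_v|c)}{P_u(x_u|c)P_v(x_v|c)}. \tag{1}$$

For a spanning tree $T$ on the attributes, $P_T=P_{NB}\prod_{e\in T}h_e$ is the TAN with structure $T$ and the true tables. As in (Srebro, 2001), we measure a model $Q$ against the independent one. Its *gain* is

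$$G(Q)=\mathbb E\log\frac{Q}{P_{NB}}=KL(P\|P_{NB})-KL(P\|Q). \tag{2}$$

The Rényi divergences of orders 1, 2 and ∞ between the laws of $(X_u,X_v,C)$ under $P$ and under $P_{NB}$ are

$$I^{(1)}_e=\mathbb E\log h_e,\qquad I^{(2)}_e=\log\mathbb E h_e,\qquad I^{(\infty)}_e=\log\max h_e. \tag{3}$$

The first is the conditional mutual information, which we also write $I_e$. Define

$$M_\alpha=\max_T\sum_{e\in T}I^{(\alpha)}_e. \tag{4}$$

The largest gain of a single TAN, over all structures and parameters, is $M_1$ (Chow and Liu, 1968; Friedman et al., 1997).

### 2.2. Averages over structures

A probability distribution $w$ over spanning trees defines the *unrestricted average* $P_w=\sum_Tw_TP_T$. For edge weights $\beta\ge0$ with connected support and edge numbers $g\ge0$, put

$$Z(\beta)=\sum_T\prod_{e\in T}\beta_e,\qquad A_\beta(g)=\frac{Z(\beta g)}{Z(\beta)}, \tag{5}$$

where $\beta g$ is the edgewise product. The distribution $w_T=\prod_{e\in T}\beta_e/Z(\beta)$ is called *decomposable*. Its average is $P_\beta=P_{NB}\,A_\beta(h)$. Every $P_T$ is a decomposable average, with $\beta$ the indicator of $T$.

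More generally, take any tables $\theta(c)$, $\theta_u(a|c)>0$ and $\theta_{uv}(a,b|c)$ such that $\theta_{uv}$ has marginals $\theta_u$ and $\theta_v$. Define $h^\theta$ from them as in equation 1. The corresponding *ensemble* is

$$Q_{\beta,\theta}(x,c)=\theta(c)\,A_\beta\big(h^\theta(x,c)\big)\prod_u\theta_u(x_u|c). \tag{6}$$

For one class this is the ensemble of trees of (Meila and Jaakkola, 2000), called a mixture of all trees in (Selvam et al., 2023).

### 2.3. The classifiers

We recall the classifiers of (Cerquides and López de Màntaras, 2005), with their default prior: uniform over structures, with fixed positive Dirichlet hyperparameters. Given $N$ observations, the tables $\theta$ are smoothed frequencies and the posterior over structures is decomposable, with weights

$$W_{uv}=\frac{B_{uv}}{B_uB_v},\qquad B_S=\prod_j\frac{\Gamma(N'_j+N_j)}{\Gamma(N'_j)}. \tag{7}$$

Here $j$ runs over the cells of the table of $(X_S,C)$, with count $N_j$ and hyperparameter $N'_j$.

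TBMATAN predicts with $Q_{W,\theta}$. SSTBMATAN first rescales the weights into $[10^{-K},1]$ for a constant $K$; this range is all we use about it. MAPTAN keeps the most probable structure, and MAPTAN+BMA keeps a fixed number of the most probable ones with their relative weights. STAN is the smoothed maximum likelihood TAN of (Friedman et al., 1997).

## 3. Bounds by Rényi information

### 3.1. The three orders

THEOREM 1. *For every $P$, every $\beta$ and every $w$,*

$$G(P_\beta)\le M_2\qquad\text{and}\qquad G(P_w)\le M_\infty. \tag{8}$$

*Moreover, every ensemble satisfies $G(Q_{\beta,\theta})\le\max_T\sum_{e\in T}\log\mathbb E h^\theta_e$.*

The last bound covers TBMATAN and SSTBMATAN on every training set, and it tends to $M_2$ as $N\to\infty$. The proof, in appendix B.1, is a short application of the concavity of the log determinant. The next result shows that the orders 2 and ∞ are the right ones over every alphabet.

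THEOREM 2. *Let $\nu$ be a positive distribution on $\mathbb Z_r$, and let $D_\alpha$ be its Rényi divergence of order $\alpha$ from the uniform distribution. For $n=2^d$ there is a distribution $P$ with one class and uniform marginals such that $M_\alpha=(n-1)D_\alpha$ for $\alpha=1,2,\infty$, and, as $d\to\infty$:*

1. *some decomposable average has gain $M_2-o(n)$;*
2. *some unrestricted average of at most $n$ trees has gain $M_\infty-o(n)$.*

The construction is in appendix B.2.

### 3.2. Balanced binary attributes

Call the attributes *balanced binary* if each is uniform on $\{-1,1\}$ given each class. Two such variables with correlation $\rho$ have mutual information

$$\varphi(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}. \tag{9}$$

THEOREM 3. *For balanced binary attributes, define $\rho\in[0,1]$ by $M_1=(n-1)\varphi(\rho)$. Then for every $\beta$,*

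$$G(P_\beta)\le(n-1)\log(1+\rho^2)\le2M_1. \tag{10}$$

*With one class, $G(P_w)\le(n-1)\log(1+\rho)$ for every $w$. For each $\rho\in(0,1)$, both logarithmic bounds are attained up to $o(n)$. The constant 2 cannot be lowered.*

See appendix B.3. At $\rho=0.1$, for example, the best gains per edge are about 0.0050 for one tree, 0.00995 for a decomposable average, and 0.0953 for an unrestricted one.

Meila and Jaakkola (2000) remark that a decomposable distribution cannot express that two edges tend to occur together. Theorems 2 and 3 measure the cost of this restriction. As $\rho\to0$, an average of only $n$ trees can have an arbitrarily large multiple of the gain of every decomposable average of all $n^{n-2}$ trees.

### 3.3. Freely trained tables

Selvam et al. (2023) optimize the tables together with the weights. The resulting models are still limited by pairwise dependence.

THEOREM 4. *Every ensemble satisfies $G(Q_{\beta,\theta})\le M_\infty+(n-1)\log2$. If $\theta_u=P_u$ for all $u$, then $G(Q_{\beta,\theta})\le M_\infty$.*

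The proof is in appendix B.4. In particular, if the attributes are pairwise independent given the class, no ensemble gains more than one bit per attribute, however large the alphabet.

For an example, let $r\ge n$ be prime and let $X_u=U_0+uU_1$, with $U_0,U_1$ independent and uniform on $\mathbb Z_r$. Conditioning on $U_1$ writes $P$ as a mixture of $r$ tree distributions with separate tables. But $M_\infty=0$ and $KL(P\|P_{NB})=(n-2)\log r$, so every ensemble has

$$KL(P\|Q_{\beta,\theta})\ge(n-2)\log r-(n-1)\log2. \tag{11}$$

As $n$ grows, a mixture of all trees thus removes a vanishing fraction of a divergence that an ordinary mixture of $r$ trees removes entirely.

## 4. The largest ratio for general attributes

Suppose that $P_u(a|c)\ge\mu$ for all $u,a,c$. The ratio $I^{(2)}_e/I_e$ can have order $1/(\mu\log(1/\mu))$. However, it is large only because of large factors $h_e$, and these occur only at attributes that take rare values. Few attributes do so in a typical observation, which limits the rank of their contribution to the determinant. This observation leads to the following bound.

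THEOREM 5. *Let $R=\sqrt{r\,\#C/\mu}$. For every $n$, every such $P$ and every $\beta$,*

$$G(P_\beta)\le\frac{12R}{\log R}\,M_1. \tag{12}$$

The dependence on $r$ and $\mu$ is optimal throughout their range.

THEOREM 6. *Let $r\ge2$, $0<\mu\le1/r$ and $R=\sqrt{r/\mu}$. There is a distribution with one class, whose attributes have at most $r$ values, each of probability at least $\mu$, and there is a $\beta$, such that*

$$G(P_\beta)\ge10^{-4}\,\frac{R}{\log R}\,M_1>0. \tag{13}$$

The proofs are in appendix C, where we make no attempt to optimize the constants. Adding an independent class variable changes neither side of equation 13, so the order is exact for any fixed $\#C$.

For sparse binary attributes, the largest ratio has order $\mu^{-1/2}/\log(1/\mu)$. For $\mu$ of order $1/r$, it has order $r/\log r$.

## 5. Consequences for the classifiers

### 5.1. SSTBMATAN against TBMATAN

The weights in Theorems 2 and 6 were chosen with knowledge of $P$. We now give a problem on which the learned weights of SSTBMATAN suffice.

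There are two equiprobable classes. In class 0 the attributes are independent fair signs. In class 1 a hidden fair sign $U$ is drawn, and the attributes are then independent signs with mean $\delta U$. Every pair has correlation $\rho=\delta^2$ in class 1.

The area under the ROC curve (AUC) is the probability that an observation from class 1 receives higher odds than an independent one from class 0, with ties counted as one half.

THEOREM 7. *Fix $K$ and $\varepsilon>0$, and take $\rho=n^{-2/3}$. For every sufficiently large $n$, with probability tending to 1 as $N\to\infty$:*

1. *SSTBMATAN has gain at least $(2-\varepsilon)M_1$ and AUC at least $1-\varepsilon$;*
2. *TBMATAN, MAPTAN, MAPTAN+BMA and STAN have gain at most $(1+\varepsilon)M_1$ and AUC within $\varepsilon$ of $1/2$.*

The proof is in appendix D. It also shows that, for fixed $\rho\le1/2$ and $n\ge4\cdot10^K$, all weights in $[10^{-K},1]$ satisfy

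$$G(P_\beta)\ge2\left(1-2\rho-2\cdot10^K/n\right)M_1. \tag{14}$$

So a factor close to two also occurs when both gains are proportional to $n$.

### 5.2. Comments

First, the example isolates a mechanism for the advantage of stubbornness. All trees are equally good, but sampling noise of order $\sqrt N$ in $\log W_e$ makes the posterior choose one of them. Bounding the weights prevents this. Theorem 7 concerns likelihood and ranking, and makes no claim about error rate.

Second, $M_2-M_1$ can be estimated from the counts that a TAN learner already collects, with one more spanning tree computation. It bounds the improvement in log likelihood available from every choice of $\beta$. It does not bound the improvement in AUC, since $M_2\to0$ in Theorem 7.

Third, if the numbers $\beta_e$ and $h_e$ stay in a fixed compact subinterval of $(0,\infty)$, then Lemma 2 of appendix A, applied with $k=1$ to $\beta h$ and to $\beta$, gives

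$$\log P_\beta(x,c)=\log P(c)+\sum_u\log\frac{\sum_{v\ne u}\beta_{uv}P(x_u|x_v,c)}{\sum_{v\ne u}\beta_{uv}}+o(n). \tag{15}$$

This has the form of the hidden naive Bayes classifier (Zhang et al., 2005). To leading order, a stubborn average gives each attribute a parent that blends all the others.

## 6. Conclusions and future work

We have bounded what averaging over TAN structures can add to the best TAN and shown that the bounds are attained. With the true tables and decomposable weights, the largest factor is exactly two for balanced binary attributes, and has order $\sqrt{r/\mu}\,/\log(r/\mu)$ in general. The device that makes SSTBMATAN numerically stable is enough to attain the factor two.

Three questions remain open. We do not know whether the term $(n-1)\log2$ in Theorem 4 is necessary. We have not determined the correct dependence on $\#C$ in Theorem 5. Finally, our examples are extremal constructions, and experiments would be needed to see how much of $M_2-M_1$ is realized on real data.

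# Appendix

## A. Preliminaries

### A.1. The matrix tree theorem in normalized form

Let $b_e\in\mathbb R^{n-1}$ be the signed incidence vector of $e$ with its last coordinate deleted, and let $L(\beta)=\sum_e\beta_eb_eb_e^\top$. The matrix tree theorem says that $Z(\beta)=\det L(\beta)$. Equivalently, $nZ(\beta)$ is the product of the nonzero eigenvalues of the full Laplacian.

We use the standard normalization $z_e=\sqrt{\beta_e}\,L(\beta)^{-1/2}b_e$ (see Spielman and Srivastava, 2011). Then

$$\sum_ez_ez_e^\top=\mathrm{Id},\qquad A_\beta(g)=\det\sum_eg_ez_ez_e^\top. \tag{16}$$

Differentiating at $g=1$ shows that $p_e=\|z_e\|^2$ is the probability that a tree drawn from the decomposable distribution contains $e$. Hence

$$\sum_ep_e=n-1,\qquad\sum_ep_eI_e\le M_1. \tag{17}$$

LEMMA 1. *For bounded random variables $g_e\ge0$ with any joint distribution,*

$$\mathbb E\log A_\beta(g)\le\max_T\sum_{e\in T}\log\mathbb Eg_e.$$

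*Proof:* The function $\log\det$ is concave on positive semidefinite matrices, with value $-\infty$ on singular ones. By equation 16 and Jensen's inequality, $\mathbb E\log A_\beta(g)\le\log A_\beta(\mathbb Eg)$. The number $A_\beta(\mathbb Eg)$ is a weighted mean of the products $\prod_{e\in T}\mathbb Eg_e$. □

The log-concavity of $Z$ used here is classical; see (Anari et al., 2018) for its extension to matroids.

### A.2. Spanning trees and degrees

In graphs of large degree, the number of spanning trees is close to the product of the degrees on an exponential scale (Alon, 1990; Kostochka, 1995). We need a simple weighted version. The *grid* on $\{1,\dots,m\}^k$ joins two points when they differ in exactly one coordinate. It has $n=m^k$ vertices and degree $\Delta=k(m-1)$.

LEMMA 2. *Fix $k$ and $0<a\le b$. Give the edges of the grid weights $g_e\in[a,b]$, and let $d_u=\sum_vg_{uv}$. As $m\to\infty$, uniformly in $g$,*

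$$\log Z(g)=\sum_u\log d_u+o(n).$$

*Proof:* Let $\mathcal L$ be the normalized Laplacian, with diagonal entries 1 and other entries $-g_{uv}/\sqrt{d_ud_v}$. Let its eigenvalues be $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. Adding its principal minors of order $n-1$ gives

$$\prod_{i\ge2}\lambda_i=Z(g)\,\frac{\sum_ud_u}{\prod_ud_u}.$$

The unweighted Laplacian of the grid has smallest nonzero eigenvalue $m$. If $\sum_ud_uy_u=0$ and $\bar y$ is the unweighted mean of $y$, then

$$\sum_{e=uv}g_e(y_u-y_v)^2\ge am\sum_u(y_u-\bar y)^2\ge\frac{am}{b\Delta}\sum_ud_uy_u^2.$$

So $\lambda_2\ge a/(bk)$, and $|\log\lambda_i|=O(|1-\lambda_i|)$ for $i\ge2$. Also

$$\sum_i(1-\lambda_i)^2=\sum_{u,v}\frac{g_{uv}^2}{d_ud_v}\le\frac{nb}{a\Delta}.$$

By Cauchy–Schwarz, $\sum_{i\ge2}|\log\lambda_i|=O(n/\sqrt\Delta)$. Finally, $\log\sum_ud_u=O(\log n)$. □

## B. Detailed development for the Rényi bounds

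### B.1. Proof of Theorem 1

The bound $G(P_\beta)\le M_2$ is Lemma 1 with $g=h$. The bound on $G(P_w)$ follows from $P_T/P_{NB}\le e^{M_\infty}$.

For an ensemble, the gain is $\mathbb E\log A_\beta(h^\theta)$ plus the gain of $\theta(c)\prod_u\theta_u(x_u|c)$. The latter is minus a sum of KL divergences, so it is at most zero. Apply Lemma 1 with $g=h^\theta$. □

### B.2. Proof of Theorem 2

Index the attributes by $u\in\{0,1\}^d$. Let $U_0$ be uniform on $\mathbb Z_r$, let $U_1,\dots,U_d$ have law $\nu$, all independent, and put

$$X_u=U_0+\sum_{i=1}^du_iU_i. \tag{18}$$

For $u\ne v$, the variable $X_u$ is uniform and independent of $X_v-X_u$. If this difference has law $\nu_{uv}$, then $h_{uv}=r\nu_{uv}(X_v-X_u)$.

The law $\nu_{uv}$ is a mixture of translates of $\nu$ or of its reflection. The functionals $\sum\nu\log(r\nu)$, $r\sum\nu^2$ and $r\max\nu$ are convex and invariant under permutations. Therefore $I^{(\alpha)}_{uv}\le D_\alpha$, with equality on the edges of the cube. The cube is connected, so $M_\alpha=(n-1)D_\alpha$.

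*The decomposable average.* Let $\beta$ be the indicator of the cube. All edges in direction $i$ have the same factor $\eta_i=r\nu(U_i)$. For $S\subseteq\{1,\dots,d\}$, the vector $u\mapsto(-1)^{\sum_{i\in S}u_i}$ is an eigenvector of the Laplacian of $\beta h$, with eigenvalue $2\sum_{i\in S}\eta_i$. Hence

$$G(P_\beta)=\sum_{j=1}^d\binom dj\,\mathbb E\log\frac{\eta_1+\dots+\eta_j}{j}. \tag{19}$$

These expectations are bounded. By the law of large numbers they tend to $\log\mathbb E\eta_1=D_2$ as $j\to\infty$. Since $\sum_{j\le J}\binom dj=o(n)$ for each fixed $J$, we get $G(P_\beta)=(n-1)D_2-o(n)$.

*The unrestricted average.* The cube edges with directions in $S$ form $2^{d-|S|}$ components. So the cube has a spanning tree $T_S$ with only $2^{d-|S|}-1$ edges in other directions. Give weight $1/n$ to each $T_S$.

Let $a^*$ be a mode of $\nu$. Keeping only the term with $S=\{i\ge1:U_i=a^*\}$ gives

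$$\log\frac{P_w}{P_{NB}}\ge(n-1)D_\infty-\log n-2^{d-|S|}\log\frac{\max\nu}{\min\nu}.$$

Finally, $\mathbb E\,2^{d-|S|}=(2-\nu(a^*))^d=o(n)$. □

### B.3. Proof of Theorem 3

Let $\rho_e(c)$ be the correlation along $e$ in class $c$. Then $h_e=1+\rho_e(c)x_ux_v$, so

$$I_e=\mathbb E\varphi(\rho_e(C)),\qquad\mathbb Eh_e=1+\mathbb E\rho_e(C)^2.$$

Fix $T$, and let $s$ be the mean of $\mathbb E\rho_e(C)^2$ over $e\in T$. By equation 9, $t\mapsto\varphi(\sqrt t)$ is convex and strictly increasing. Thus $\varphi(\sqrt s)\le M_1/(n-1)$, which means $s\le\rho^2$.

By concavity of the logarithm, $\sum_{e\in T}I^{(2)}_e\le(n-1)\log(1+\rho^2)$. Equation 10 follows from Theorem 1 and $\log(1+\rho^2)\le\rho^2\le2\varphi(\rho)$.

With one class, $I^{(\infty)}_e=\log(1+|\rho_e|)$. The mean of $|\rho_e|$ over $T$ is at most $\sqrt s\le\rho$, so $M_\infty\le(n-1)\log(1+\rho)$.

For sharpness, apply Theorem 2 to $\nu=(\frac{1+\rho}2,\frac{1-\rho}2)$. The ratio $\log(1+\rho^2)/\varphi(\rho)$ tends to 2 as $\rho\to0$. □

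### B.4. Proof of Theorem 4

Put $t_u=\theta_u(X_u|C)/P_u(X_u|C)$ and $g_{uv}=h^\theta_{uv}\max(t_u,t_v)$. Rooting a tree $T$ at vertex 1 pairs every other vertex with an incident edge, so $\prod_ut_u\le t_1\prod_{uv\in T}\max(t_u,t_v)$. Averaging over $T$,

$$\frac{Q_{\beta,\theta}}{P_{NB}}\le\frac{\theta(C)\,t_1}{P(C)}\,A_\beta(g). \tag{20}$$

The first factor on the right has mean 1, so its logarithm has mean at most 0. Next,

$$\mathbb E[h^\theta_{uv}t_u]=\sum_{a,b,c}P(c)P_v(b|c)\,h_{uv}(a,b,c)\,\frac{\theta_{uv}(a,b|c)}{\theta_v(b|c)}\le\max h_{uv},$$

and the same holds with $t_v$. Hence $\mathbb Eg_e\le2\max h_e$. If $\theta_u=P_u$ for all $u$, then every $t_u$ equals 1 and $\mathbb Eg_e\le\max h_e$. Lemma 1 gives both claims. □

## C. Detailed development for the largest ratio

### C.1. A determinant inequality with exceptional edges

LEMMA 3. *Let $g\ge0$ and let $B$ be any set of edges. Let $t_u$ be the largest $g_e$ over edges of $B$ at $u$, or 0 if there are none. Then*

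$$\log A_\beta(g)\le\sum_{e\notin B}p_eg_e-(n-1)+\sqrt{2\Big(\sum_{e\in B}p_e\Big)\Big(\sum_ut_u\Big)}. \tag{21}$$

*Proof:* Scan $B$ in nonincreasing order of $g_e$, keeping an edge when $z_e$ lies outside the span of the earlier vectors. The kept edges $e_1,\dots,e_\ell$ have linearly independent incidence vectors, so they form a forest. Root its components and charge each edge to its child endpoint. This gives $\sum_ig_{e_i}\le\sum_ut_u$.

Apply Gram–Schmidt to $z_{e_1},\dots,z_{e_\ell}$ and extend the result to an orthonormal basis $o_1,\dots,o_{n-1}$. Put

$$x_i=\sum_{e\notin B}g_e\langle z_e,o_i\rangle^2,\qquad y_i=\sum_{e\in B}g_e\langle z_e,o_i\rangle^2.$$

Then $y_i=0$ for $i>\ell$. For $i\le\ell$, the vectors scanned before $z_{e_i}$ are orthogonal to $o_i$, so $y_i\le g_{e_i}\sum_{e\in B}\langle z_e,o_i\rangle^2$. By Cauchy–Schwarz,

$$\sum_i\sqrt{y_i}\le\sqrt{\Big(\sum_ut_u\Big)\Big(\sum_{e\in B}p_e\Big)}. \tag{22}$$

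For all $x,y\ge0$ we have

$$\log(x+y)\le x-1+\sqrt{2y}. \tag{23}$$

If $y\le1$, this follows from $\log(x+y)\le x+y-1$. If $y>1$, then $\log(x+y)\le x+\log y$, and

$$\log y=1+2\log\sqrt{y/e}\le2\sqrt{y/e}-1\le\sqrt{2y}-1.$$

Hadamard's inequality in equation 16 gives $A_\beta(g)\le\prod_i(x_i+y_i)$. Since $\sum_ix_i=\sum_{e\notin B}p_eg_e$, equations 22 and 23 finish the proof. □

### C.2. Proof of Theorem 5

Let $f(t)=t\log t-t+1\ge0$. Writing $\mathbb E_{NB}$ for expectation under $P_{NB}$, we have $\mathbb E_{NB}h_e=1$ and $I_e=\mathbb E_{NB}f(h_e)$. The quotient

$$\frac{f(t)}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds$$

decreases with $t$, while $f(t)/t$ increases for $t\ge1$. Since $R\ge2$,

$$(t-1)^2\le\frac{R^2}{f(R)}f(t)\quad(0\le t\le R),\qquad t\le\frac R{f(R)}f(t)\quad(t>R). \tag{24}$$

For each observation, apply Lemma 3 with $g=h$ and $B=\{e:h_e>R\}$. We bound the expectations of the three sums in equation 21.

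*Ordinary edges.* Since $1-2t<0$ for $t>R$,

$$\mathbb E[h_e1_{h_e\le R}]-1=\mathbb E_{NB}[h_e^21_{h_e\le R}-2h_e+1]\le\mathbb E_{NB}[(h_e-1)^21_{h_e\le R}]\le\frac{R^2}{f(R)}I_e.$$

By equation 17,

$$\mathbb E\sum_{e\notin B}p_eh_e-(n-1)\le\frac{R^2}{f(R)}M_1. \tag{25}$$

*Exceptional edges.* We have $P(e\in B)=\mathbb E_{NB}[h_e1_{h_e>R}]\le RI_e/f(R)$, so

$$\mathbb E\sum_{e\in B}p_e\le\frac R{f(R)}M_1. \tag{26}$$

*Their endpoints.* Let $I^*_u=\max_vI_{uv}$. Let $\bar t_u(a,c)$ be the largest value above $R$ of $h_{uv}(a,b,c)$ over all $v$ and $b$, or 0 if there is none. Then $t_u\le\bar t_u(X_u,C)$. Keeping only the maximizing cell in $I_{uv}=\mathbb E_{NB}f(h_{uv})$, and using equation 24,

$$I^*_u\ge P(c)P_u(a|c)\,\mu\,\frac{f(R)}R\,\bar t_u(a,c).$$

There are at most $r\,\#C$ pairs $(a,c)$, so $\mathbb Et_u\le R^3I^*_u/f(R)$.

A maximum spanning tree for the weights $I_e$ contains an edge of weight $I^*_u$ at each vertex $u$, since otherwise one exchange would improve it. Hence $\sum_uI^*_u\le2M_1$, and

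$$\mathbb E\sum_ut_u\le\frac{2R^3}{f(R)}M_1. \tag{27}$$

Take expectations in equation 21 and apply Cauchy–Schwarz to the square root. Equations 25, 26 and 27 give $G(P_\beta)\le3R^2M_1/f(R)$. Finally, $f(R)\ge\frac14R\log R$, because the difference is positive at $R=2$ and increasing from there. □

### C.3. Proof of Theorem 6

If $R<400$, then $10^{-4}R/\log R<1$, and two identical fair bits prove the claim. Assume $R\ge400$, so that $\mu\le1/R\le1/400$.

#### C.3.1. *The distribution*

Set

$$k=\max(1,\lfloor r/4\rfloor),\quad\tau=2\mu,\quad\epsilon=10^{-3},\quad q=\sqrt{\epsilon k\tau},\quad\pi=\tau/q.$$

Then $k\tau\le1/2$ and $q^2\le\epsilon/2$. Since $k\ge r/8$,

$$3<R/127\le1/\pi\le R. \tag{28}$$

The attributes are the points of the grid $\{1,\dots,m\}^k$. Each axis-parallel line is *active* with probability $\pi$. At each point of an active line, the direction of that line *fires* with probability $q$. All these choices are independent. Put $X_u=a$ if direction $a$ is the only one that fires at $u$, and $X_u=0$ if none or several fire.

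There are $k+1\le r$ values. Let $\gamma=(1-\tau)^{k-1}\in[1/2,1]$. Each nonzero value has probability $\tau\gamma\ge\mu$, and the value 0 has probability at least $1/2$.

#### C.3.2. *The edge factors*

Let $\zeta_a$ indicate that the line through $u$ in direction $a$ is active. Define $\psi_a$ by

$$P(X_u=i\,|\,\zeta_a)=P(X_u=i)\big(1+(\zeta_a-\pi)\psi_a(i)\big). \tag{29}$$

Direct calculation gives $\psi_a(a)=1/\pi$, $\psi_a(b)=-q/(1-\tau)$ for $b\notin\{0,a\}$, and

$$\psi_a(0)=-\frac{q\gamma(1-k\tau)}{(1-\tau)P(X_u=0)}.$$

Thus $-2q\le\psi_a(i)\le0$ for all $i\ne a$. The variable $\psi_a(X_u)$ has mean zero, and its second moment $\sigma^2$ lies between $\tau\gamma/\pi^2$ and $\tau\gamma/\pi^2+4q^2$. Consequently

$$q/2\le\pi\sigma^2\le2q,\qquad\lambda:=\pi(1-\pi)\sigma^2\in[q/4,2q]. \tag{30}$$

Two attributes on no common line are independent. Two attributes on a line in direction $a$ are independent given its activity, so

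$$h_{uv}(i,j)=1+\pi(1-\pi)\psi_a(i)\psi_a(j)\in[1/2,1/\pi]. \tag{31}$$

All grid edges have the same mutual information $I>0$, and $M_1=(n-1)I$. To bound $I$, use $f(t)\le t\log t$ in the cell $(a,a)$, where $h=1/\pi$, and $f(t)\le(t-1)^2$ in the other cells:

$$I\le\frac{\tau^2}\pi\log\frac1\pi+8\pi^2\sigma^2q^2\le\tau q\Big(\log\frac1\pi+16q\Big)\le2\tau q\log\frac1\pi. \tag{32}$$

#### C.3.3. *The gain*

Let $\beta$ be the indicator of the grid, and let $d_u$ be the sum of $h_{uv}$ over the neighbours of $u$. Lemma 2 gives

$$G(P_\beta)=\sum_u\mathbb E\log(d_u/\Delta)+o(n).$$

Given $X_u$ and $\zeta_1,\dots,\zeta_k$, the other attributes on line $a$ through $u$ are independent with the law in equation 29. Under this law $\psi_a$ has mean $(\zeta_a-\pi)\sigma^2$. By the law of large numbers and bounded convergence, as $m\to\infty$,

$$\frac{G(P_\beta)}n\to\mathbb E\log(1+Y),\qquad Y=\frac\lambda k\sum_{a=1}^k\psi_a(X_u)(\zeta_a-\pi). \tag{33}$$

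Equation 29 gives $\mathbb EY=\lambda^2\ge q^2/16$.

The term of $Y$ with $a=X_u$ is present with probability at most $k\tau$. When present it is nonnegative and at most $\lambda/(k\pi)\le2\epsilon$. The other terms add up to at most $2q\lambda\le4q^2$ in absolute value. Hence $Y\ge-1/2$ and

$$\mathbb EY^2\le8\epsilon^2k\tau+32q^4\le24\epsilon q^2\le q^2/32.$$

Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we get $\mathbb E\log(1+Y)\ge q^2/32$. With equations 28 and 32,

$$\lim_{m\to\infty}\frac{G(P_\beta)}{M_1}\ge\frac1{64\,\pi\log(1/\pi)}\ge\frac R{8128\log R}.$$

Any sufficiently large $m$ gives equation 13. □

## D. Detailed development for the classifiers

We first analyze the models with the true tables and then pass to the learned ones. Write $\chi_{uv}=X_uX_v$, and let $\mathbb E_c$ be expectation in class $c$. The edge factors are 1 in class 0 and $1+\rho\chi_e$ in class 1, so $M_1=\frac12(n-1)\varphi(\rho)$.

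We have $\mathbb E_1\chi_e=\rho$. For distinct edges, $\mathbb E_0\chi_e\chi_{e'}=0$, while $\mathbb E_1\chi_e\chi_{e'}$ is $\rho$ if they meet and $\rho^2$ if they are disjoint.

### D.1. Averages with bounded weights

Let $\kappa=10^K$, let $1/\kappa\le\beta_e\le1$, and assume $\rho\le1/2$ and $n\ge4\kappa$. Under unit weights every edge has probability $2/n$. Since $L(\beta)\succeq L(1)/\kappa$, it follows that $p_e\le2\kappa/n$.

Put $S=\sum_e\chi_ez_ez_e^\top$. Its eigenvalues lie in $[-1,1]$. The log odds given by $P_\beta$ are $\Lambda=\log\det(\mathrm{Id}+\rho S)$, so

$$\rho\operatorname{tr}S-\rho^2\operatorname{tr}S^2\le\Lambda\le\rho\operatorname{tr}S. \tag{34}$$

Here $\operatorname{tr}S=\sum_ep_e\chi_e$ and $\operatorname{tr}S^2=\sum_{e,e'}\chi_e\chi_{e'}\langle z_e,z_{e'}\rangle^2$. Also $\sum_{e,e'}\langle z_e,z_{e'}\rangle^2=n-1$, and each edge meets fewer than $2n$ others. With $s=\rho(n-1)$, we obtain

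$$\begin{aligned}\mathbb E_0(\operatorname{tr}S)^2&\le2\kappa,&\mathbb E_1\operatorname{tr}S&=s,\\ \operatorname{Var}_1(\operatorname{tr}S)&\le2\kappa+4\kappa s,\quad&\mathbb E_1\operatorname{tr}S^2&\le(n-1)(\rho+2\kappa/n).\end{aligned} \tag{35}$$

Therefore

$$G(P_\beta)=\tfrac12\mathbb E_1\Lambda\ge\tfrac12(n-1)\rho^2(1-\rho-2\kappa/n).$$

Equation 9 gives $\rho^2\ge2(1-\rho^2)\varphi(\rho)$, and equation 14 follows.

Now take $\rho=n^{-2/3}$, so that $s\to\infty$. Apply the inequalities of Markov and Chebyshev to equation 35. In class 0, $\operatorname{tr}S\le s/4$ with probability $1-o(1)$. In class 1, $\operatorname{tr}S\ge3s/4$ and $\rho\operatorname{tr}S^2\le s/4$ with probability $1-o(1)$. By equation 34,

$$\Lambda\le\rho s/4\ \text{ in class 0},\qquad\Lambda\ge\rho s/2\ \text{ in class 1}, \tag{36}$$

each with probability $1-o(1)$, uniformly in $\beta$.

### D.2. Single structures

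The odds given by $P_T$ increase strictly with $F=\sum_{e\in T}\chi_e$. Let $F_0$ and $F_1$ be independent values of $F$ from the two classes. We claim that, uniformly in $T$,

$$\Pr(F_1>F_0)\to\tfrac12\qquad\text{and}\qquad\Pr(F_1\ge F_0)\to\tfrac12. \tag{37}$$

In class 0 the signs $\chi_e$, $e\in T$, are independent and fair. By the central limit theorem, both probabilities equal $\mathbb E\Phi(F_1/\sqrt n)+o(1)$, where $\Phi$ is the standard normal distribution function. It suffices to approximate $F_1$, up to $o(\sqrt n)$ in probability, by a symmetric random variable.

Reversing all signs leaves $F$ unchanged, so we may take the $X_u$ independent with mean $\delta=n^{-1/3}$. Let $H$ be the set of vertices of degree above $\sqrt n$ in $T$. Then $|H|\le2\sqrt n$. Replace the attributes in $H$ by independent fair signs. This changes the law by $o(1)$ in total variation, because the chi-square divergence is $(1+\delta^2)^{|H|}-1=o(1)$.

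Write $X_u=m_u+\xi_u$, with $m_u=0$ on $H$ and $m_u=\delta$ elsewhere. Let $c_u$ be the sum of $m_v$ over the neighbours of $u$ in $T$. Then

$$F=\sum_{uv\in T}m_um_v+\sum_uc_u\xi_u+\sum_{uv\in T}\xi_u\xi_v.$$

The first sum is at most $\delta^2n=o(\sqrt n)$. The part of the second sum outside $H$ has mean zero and variance at most $2\delta^2n^{3/2}=o(n)$.

Independently for each $u$, couple $X_u$ with a fair sign $Y_u$ so that $\Pr(X_u\ne Y_u)=m_u/2$. The differences $\xi_u\xi_v-Y_uY_v$ are orthogonal for distinct edges, and each has second moment $O(\delta)$. Thus, up to $o(\sqrt n)$ in probability, $F$ equals

$$\sum_{u\in H}c_uY_u+\sum_{uv\in T}Y_uY_v. \tag{38}$$

Root $T$. Give the sign $\omega_u=-1$ to the root and to every vertex of $H$, and give each other vertex the sign opposite to that of its parent. At most $|H|$ edges have endpoints of equal sign. Deleting them from equation 38 changes it by a variable of second moment at most $|H|=o(n)$.

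What remains is negated by the map $Y_u\mapsto\omega_uY_u$, which preserves the law of $Y$. It is therefore symmetric, and equation 37 follows.

### D.3. Proof of Theorem 7

Fix a large $n$ and let $N\to\infty$. The distribution $P$ has full support, and all the smoothed tables converge to the true ones. Hence the ratio of each estimated TAN to the corresponding $P_T$ tends to 1, uniformly in the structure and the observation. The same holds for averages, uniformly in their weights.

The weights of SSTBMATAN lie in $[1/\kappa,1]$ and are independent of the test observations. Equation 14 and the gap in equation 36 give part 1.

For part 2, Stirling's formula in equation 7 gives

$$\log W_e=N\hat I_e+C_N+O(\log N),$$

where $\hat I_e$ is the empirical conditional mutual information and $C_N$ does not depend on $e$. A first order expansion at the true tables shows that $\hat I_e$ is the sample mean of $\log h_e$, up to $o(N^{-1/2})$ in probability.

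For $e\ne e'$, the variable $\log h_e-\log h_{e'}$ has mean zero and positive variance. So $(\log W_e-\log W_{e'})/\sqrt N$ has a nondegenerate normal limit, and $|\log W_e-\log W_{e'}|\to\infty$ in probability.

Every tree that is not of maximum weight can be improved by one exchange of edges. The posterior probability of the most probable tree therefore tends to 1. It follows that each of the four classifiers in part 2 has a joint prediction whose ratio to some single $P_T$ tends uniformly to 1 in probability.

Its gain consequently tends to $M_1$. With probability tending to 1, it also preserves every strict ranking made by $P_T$, so its AUC lies between the two probabilities in equation 37. □

## References

Alon, N. (1990). The number of spanning trees in regular graphs. *Random Structures and Algorithms*, 1:175–181.

Anari, N., Oveis Gharan, S., and Vinzant, C. (2018). Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*.

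Bhattacharyya, A., Gayen, S., George John, P., Sen, S., and Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.

Cerquides, J. and López de Màntaras, R. (2005). TAN classifiers based on decomposable distributions. *Machine Learning*, 59:323–354.

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467.

Friedman, N., Geiger, D., and Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning*, 29:131–163.

Grünwald, P. (2012). The safe Bayesian: learning the learning rate via the mixability gap. In *Proceedings of the 23rd International Conference on Algorithmic Learning Theory*.

Kirshner, S. (2007). Learning with tree-averaged densities and distributions. In *Advances in Neural Information Processing Systems 20*, pages 761–768.

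Kostochka, A. V. (1995). The number of spanning trees in graphs with a given degree sequence. *Random Structures and Algorithms*, 6:269–274.

Meila, M. and Jaakkola, T. (2000). Tractable Bayesian learning of tree belief networks. In *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3875.

Minka, T. (2000). Bayesian model averaging is not model combination. MIT Media Lab note.

Selvam, N. R., Zhang, H., and Van den Broeck, G. (2023). Mixtures of all trees. In *Proceedings of the 26th International Conference on Artificial Intelligence and Statistics*. arXiv:2302.14202.

Spielman, D. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40:1913–1926.

Srebro, N. (2001). Maximum likelihood bounded tree-width Markov networks. In *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.2311.

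Zhang, H., Jiang, L., and Su, J. (2005). Hidden naive Bayes. In *Proceedings of the Twentieth National Conference on Artificial Intelligence*.
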